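\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\CADD}{\mathrm{CADD}}
\newcommand{\STADD}{\mathrm{STADD}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The Price of Lorden's Criterion in Robust Quickest Change Detection\\
for Non-Stationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

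\begin{document}
\maketitle

\begin{abstract}
Quickest change detection is studied when the pre-change observations are i.i.d.\ with a known law. The post-change process is independent of them, but it may be non-stationary, dependent, unknown, and a function of the change point. It is shown that every test can be converted into a randomized test whose Lorden delay is at most $\lambda$ times the Pollak delay of the original, under all post-change laws at once. Over any horizon, the false alarm probability of the new test is at most $\lambda\log\frac{\lambda}{\lambda-1}$ times the cumulative false alarm hazard of the original. This constant is optimal for every $\lambda>1$. For time-homogeneous uncertainty classes, a delay factor $1+\delta\le2$ costs a factor of at most $2+\log(1/\delta)$ in the mean time to a false alarm, and this is sharp up to the additive $2$. For such classes, the two minimax delays agree to first order whenever one of them is slowly varying. The results are applied to least favorable laws with monotone likelihood ratios. Such a law is exactly least favorable in the Bayesian and Pollak problems, whichever test is optimal for it. In Lorden's problem this can fail, by an unbounded factor in the false alarm rate, when the law depends on the change point. The conversion supplies a substitute.
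\end{abstract}

\section{Introduction}
The basic model of quickest change detection (QCD) is a sequence of independent observations whose density switches at an unknown change point $\nu$:
\begin{equation}\label{eq:iid}
X_n\sim\begin{cases}f,& n<\nu,\\ g,& n\ge\nu.\end{cases}
\end{equation}
A test is a stopping time $\tau$. It should stop soon after $\nu$ and rarely before.

In the Bayesian formulation of \cite{shiryaev1963}, the delay is averaged over a prior on $\nu$. Without a prior, two worst-case measures are standard. They are due to \cite{lorden1971} and \cite{pollak1985}, respectively:
\[
\sup_k\ \esssup\ \Expect_k\big[(\tau-k+1)^+\mid\F_{k-1}\big]
\qquad\text{and}\qquad
\sup_k\ \Expect_k\big[\tau-k+1\mid\tau\ge k\big].
\]
Here $\Expect_k$ refers to a change at time $k$, and $\F_{k-1}$ is the history before it. Lorden's measure is the larger one. It allows the change to be triggered by the data, while Pollak's does not \citep{moustakides2008}. In the model \eqref{eq:iid}, the cumulative sum (CUSUM) test is exactly optimal for Lorden's measure \citep{moustakides1986}.

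When $g$ is unknown, the robust approach is to design the test for a least favorable law (LFL). \cite{uvm2011} justified this for i.i.d.\ data. \cite{hou2023} extended the justification to post-change densities $g_n$ that vary with time. Their result is conditional: if a generalized Shiryaev or CUSUM test is optimal for the LFL, then it is robust optimal. Two issues remain.
\begin{enumerate}
\item In applications, the post-change law usually depends on the time since the change. A more realistic model is
\begin{equation}\label{eq:general}
X_n\sim\begin{cases}f,& n<\nu,\\ g_{n,\nu},& n\ge\nu,\end{cases}
\end{equation}
where $g_{n,\nu}$ is only known to lie in a family $\mathcal P_{n,\nu}$.
\item The condition on the Shiryaev or CUSUM test is hard to verify. \cite{hou2023} have its exact form for an i.i.d.\ LFL and, in the Bayesian case, for a periodic one \citep{banerjee2021}. Its asymptotic form requires limit theorems for the log-likelihood ratios.
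\end{enumerate}

The aim of this paper is to decide whether the LFL can be trusted without any such condition. The answer depends on the criterion. For an LFL with monotone likelihood ratios, it is yes for the Bayesian and Pollak criteria, and in general no for Lorden's. This raises a more basic question: how much harder than Pollak's problem can Lorden's problem be? Our main result answers it with a sharp constant. Throughout, $f$ is known, the post-change process is independent of the pre-change data, and tests may be randomized.

Section~\ref{sec:bayes} treats the Bayesian setting. Section~\ref{sec:minimax} treats the minimax settings and contains the main result. Section~\ref{sec:limits} shows that its constant is optimal and that the LFL can fail in Lorden's problem. Section~\ref{sec:asymptotic} gives asymptotic consequences, and Section~\ref{sec:examples} gives examples.

\subsection{Motivating Applications}
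The model \eqref{eq:general} arises in the applications that motivate \cite{hou2023}.
\begin{enumerate}
\item \textit{Approaching objects}: The return from an aircraft or a piece of debris strengthens from the moment it comes into range. A lower bound on the signal is therefore a function of $n-\nu$.
\item \textit{Public health}: Case counts rise and fall on a clock that starts with the outbreak, and the shape of the curve is not known in advance.
\end{enumerate}
In both cases, the designer must also decide whether to guard against a change that comes after an unusually quiet stretch of data. Lorden's criterion gives this protection. We bound what it can cost.

\subsection{Contributions and Comparison with Existing Literature}
For $\lambda>1$, let
\begin{equation}\label{eq:kappa}
\kappa(\lambda)=\lambda\log\frac{\lambda}{\lambda-1}.
\end{equation}
For example, $\kappa(2)\approx1.39$, $\kappa(1.1)\approx2.64$ and $\kappa(1.01)\approx4.66$. We prove the following.
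\begin{enumerate}
\item Any test can be converted into one whose Lorden delay is at most $\lambda$ times the original Pollak delay, for every change point and every post-change law. The new false alarm probability is at most $\kappa(\lambda)$ times the original cumulative hazard (Theorem~\ref{thm:convert}). No smaller constant works (Theorem~\ref{thm:sharp}).
\item For every time-homogeneous uncertainty class, the Pollak and Lorden minimax delays at mean time to a false alarm $\gamma$ satisfy
\[
D_P(\gamma)\le D_L(\gamma)\le(1+\delta)\,D_P\big((2+\log(1/\delta))\gamma\big),\qquad 0<\delta\le1
\]
(Theorem~\ref{thm:asymptotic}). No moment, ergodicity or compactness condition is needed.
\item An LFL with monotone likelihood ratios is exactly least favorable in the Bayesian and Pollak problems, even if it depends on the change point (Theorem~\ref{thm:monotone}). In Lorden's problem it is least favorable up to the trade-off in the first item (Corollary~\ref{cor:lorden}), but not exactly (Theorem~\ref{thm:failure}).
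\end{enumerate}

Asymptotic agreement of the two minimax delays has so far been proved model by model, by matching a lower bound for Pollak's measure with an upper bound for Lorden's. The general results of this kind assume that the log-likelihood ratio concentrates around a growth function \citep{lai1998,liang2023,huang2026}. For known i.i.d.\ laws, finer expansions are available under regularity conditions \citep{pollak1985,tpp2012}, and we do not improve on them. We know of no earlier bound on Lorden's minimax delay by Pollak's that holds for every post-change model.

On the robust side, \cite{molloy2018} allow non-stationary alternatives with a stationary LFL. \cite{hou2024} allow dependence on the change point and an uncertain pre-change law. Their theorem is again conditional on the optimality of the CUSUM test, and they set Pollak's criterion aside as unsuited to that generality. For known $f$, our results show that Pollak's is the minimax criterion under which the LFL is always exact.

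Several of our tools are classical. Survival functions of randomized tests were recently used for Pollak's problem by \cite{tajer2026}. Theorem~\ref{thm:monotone} is a complete class theorem in the spirit of \cite{karlin1956}; see \cite{krishnamurthy2016} for monotone optimal stopping rules. Its proof uses Hardy--Littlewood rearrangement one coordinate at a time, like the compressions of \cite{kleitman1966}. Lemma~\ref{lem:cover} is a covering version of Doob's inequality for reverse martingales. The logarithm in \eqref{eq:kappa} has the same origin as the one in the martingale maximal inequality, whose extremal cases go back to \cite{blackwell1963}.

\section{Robust Optimality in a Bayesian Setting}\label{sec:bayes}
Under $\Prob_\infty$, the observations are i.i.d.\ with density $f$. Let $Q$ be any probability law on sequences. Under $\Prob_k^Q$, the variables $X_1,\dots,X_{k-1}$ are i.i.d.\ with density $f$, and $(X_k,X_{k+1},\dots)$ is independent of them and has law $Q$. A post-change model is a sequence $G=(Q_k)_{k\ge1}$, with one law for each change point. An uncertainty class $\G$ is a nonempty set of models, and $\G_k$ denotes the set of their $k$th components. In \eqref{eq:general}, $\G_k$ consists of the products of densities $g_{n,k}\in\mathcal P_{n,k}$, $n\ge k$.

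A test may toss an independent coin, uniform on $[0,1]$, at each time $n\ge0$. It is a stopping time $\tau\ge1$ for the filtration $(\F_n)$ generated by the observations and the coins. Its \emph{survival function} $S_n(x_1,\dots,x_n)$ is the probability, over the coins, that $\tau>n$ when the data are $x_1,\dots,x_n$. Thus
\begin{equation}\label{eq:survival}
1=S_0\ge S_1\ge S_2\ge\cdots\ge0,\qquad \Prob_k^Q(\tau>n)=\Expect_k^Q[S_n].
\end{equation}
Conversely, a measurable sequence that is ordered as in \eqref{eq:survival} defines a test: on reaching time $n$, stop with probability $1-S_n/S_{n-1}$, using a fresh coin. All tests that we define by survival functions are implemented in this way.

For a prior $\{\pi_k\}$ and a level $\alpha$, the value of the robust Bayesian problem is
\begin{equation}\label{eq:bayes}
D_B^{\G}(\alpha)=\inf\Big\{\sup_{G\in\G}\sum_k\pi_k\,\Expect_k^{Q_k}[(\tau-k)^+]\ :\ \sum_k\pi_k\,\Prob_\infty(\tau<k)\le\alpha\Big\}.
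\end{equation}
A superscript $\bar G$ will refer to the class that contains only the model $\bar G$.

\begin{definition}[Monotone LFL]\label{def:lfl}
A model $\bar G=(\bar Q_k)\in\G$ is a monotone LFL if there are real statistics $U_n=u_n(X_n)$ such that, for all $k\le n$:
\begin{enumerate}
\item[(a)] The law of $(X_k,\dots,X_n)$ under $\Prob_k^{\bar Q_k}$ has a density $\ell_{k,n}(U_k,\dots,U_n)$ with respect to its law under $\Prob_\infty$, and $\ell_{k,n}$ is nondecreasing in each argument.
\item[(b)] For every $Q\in\G_k$ and every bounded Borel $h$ that is nondecreasing in each argument,
\[
\Expect_k^Q[h(U_k,\dots,U_n)]\ge\Expect_k^{\bar Q_k}[h(U_k,\dots,U_n)].
\]
\end{enumerate}
\end{definition}

For independent observations, (b) follows from the stochastic order of each $U_n$, by a quantile coupling. The stochastic boundedness of \cite{hou2023} is the special case in which $g_{n,k}=g_n$ and $u_n=\log(\bar g_n/f)$.

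We call a test \emph{monotone} if each $S_n$ is a nonincreasing function of $(U_1,\dots,U_n)$. The main result of this section is that any test can be made monotone at no cost. We need the following standard lemma, in which $|\cdot|$ is Lebesgue measure.

\begin{lemma}\label{lem:rearrange}
For a Borel function $h:[0,1]\to[0,1]$, let $Rh(v)=\inf\{t\ge0:|\{h>t\}|\le v\}$. Then $Rh$ is nonincreasing and $\int Rh=\int h$. If $h\le h'$, then $Rh\le Rh'$. If $h$ is constant, then $Rh\le h$. For every nondecreasing $\ell\ge0$, we have $\int(Rh)\,\ell\le\int h\,\ell$.
\end{lemma}
\begin{proof}
The set $\{Rh>t\}$ is the interval $[0,|\{h>t\}|)$. This gives all the claims except the last. Among sets of a given measure, an initial interval minimizes the integral of $\ell$. Integrating this fact over $t$ gives the last claim.
\end{proof}

\begin{theorem}\label{thm:monotone}
Suppose that $\G$ has a monotone LFL $\bar G$. For every test $\tau$, there is a monotone test $\tau^*$ for which the following are true:
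\begin{enumerate}
\item The tests $\tau^*$ and $\tau$ have the same law under $\Prob_\infty$.
\item For all $k$, $n$ and $Q\in\G_k$,
\begin{equation}\label{eq:dominate}
\Prob_k^Q(\tau^*>n)\le\Prob_k^{\bar Q_k}(\tau>n).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The key step is to construct survival functions $S_n^*$, nonincreasing in $U_1,\dots,U_n$, such that
\begin{equation}\label{eq:key1}
\Expect_\infty[S_n^*]=\Expect_\infty[S_n],\qquad
\Expect_\infty[S_n^*\,\ell_{k,n}]\le\Expect_\infty[S_n\,\ell_{k,n}],\quad k\le n.
\end{equation}
The equality gives the first statement, and also \eqref{eq:dominate} for $n<k$. For $n\ge k$, integrate out the pre-change observations and use Definition~\ref{def:lfl}(b) and then (a):
\[
\Expect_k^Q[S_n^*]\le\Expect_k^{\bar Q_k}[S_n^*]=\Expect_\infty[S_n^*\ell_{k,n}]\le\Expect_\infty[S_n\ell_{k,n}]=\Prob_k^{\bar Q_k}(\tau>n).
\]

We now construct $S_n^*$. Let $F_i$ be the distribution function of $U_i$ under $f$, and let $F_i^{-1}$ be its quantile function. For $v\in(0,1)^n$, put
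\[
\tilde S_n(v)=\Expect_\infty\big[S_n\mid U_i=F_i^{-1}(v_i),\ i\le n\big],
\]
and put $\tilde S_n=0$ on the boundary of the cube. The observations are independent, so we can choose versions with $0\le\tilde S_n\le\tilde S_{n-1}\le1$ everywhere.

Let $R_i$ denote $R$ applied in the variable $v_i$, with the other variables fixed. It preserves joint measurability, by Fubini's theorem and the description of $\{Rh>t\}$ above. Define $S_n^\sharp=R_n\cdots R_1\tilde S_n$. Each $R_j$ preserves order, so it preserves monotonicity in the other variables. Hence $S_n^\sharp$ is nonincreasing in every variable. Also,
\[
S_n^\sharp\le R_nR_{n-1}\cdots R_1\tilde S_{n-1}=R_nS_{n-1}^\sharp\le S_{n-1}^\sharp .
\]
By Lemma~\ref{lem:rearrange}, each $R_i$ preserves the integral over the cube. It does not increase the integral against $\ell_{k,n}(F_k^{-1}(v_k),\dots,F_n^{-1}(v_n))$, because this function is nondecreasing in $v_i$.

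Finally, let $V_i(u,w)=F_i(u-)+w\,[F_i(u)-F_i(u-)]$, which is nondecreasing in $u$ for $w\in[0,1]$. If $W$ is uniform and independent of $U_i$, then under $\Prob_\infty$ the variable $V_i(U_i,W)$ is uniform and $F_i^{-1}(V_i(U_i,W))=U_i$ almost surely \citep{ruschendorf2009}. Therefore
\[
S_n^*=\int_{[0,1]^n}S_n^\sharp\big(V_1(U_1,w_1),\dots,V_n(U_n,w_n)\big)\,dw
\]
defines a monotone test that satisfies \eqref{eq:key1}.
\end{proof}

\begin{corollary}\label{cor:bayes}
If $\G$ has a monotone LFL $\bar G$, then $D_B^{\G}(\alpha)=D_B^{\bar G}(\alpha)$ for every prior and every $\alpha$. If $\tau$ is optimal for $\bar G$, then $\tau^*$ is exactly robust optimal for \eqref{eq:bayes}.
\end{corollary}
\begin{proof}
The tests $\tau$ and $\tau^*$ have the same probability of a false alarm. Summing \eqref{eq:dominate} over $n\ge k$ shows that the delay of $\tau^*$ under any $G\in\G$ is at most that of $\tau$ under $\bar G$. So $D_B^{\G}\le D_B^{\bar G}$. The reverse inequality holds because $\bar G\in\G$.
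\end{proof}

\section{Robust Optimality in a Minimax Setting}\label{sec:minimax}
The change point is now an unknown constant. Define
\[
\WADD_k^Q(\tau)=\esssup\ \Expect_k^Q\big[(\tau-k+1)^+\mid\F_{k-1}\big],\qquad
\CADD_k^Q(\tau)=\Expect_k^Q\big[\tau-k+1\mid\tau\ge k\big],
\]
with $\CADD_k^Q(\tau)=0$ if $\Prob_\infty(\tau\ge k)=0$. The essential supremum covers past coins as well as past observations, so randomization hides nothing from Lorden's criterion. Let $\WADD^\G$ and $\CADD^\G$ be the suprema over $k$ and $Q\in\G_k$. The Lorden and Pollak minimax delays are
\begin{equation}\label{eq:minimax}
D_L^\G(\gamma)=\inf_{\Expect_\infty[\tau]\ge\gamma}\WADD^\G(\tau),\qquad
D_P^\G(\gamma)=\inf_{\Expect_\infty[\tau]\ge\gamma}\CADD^\G(\tau).
\end{equation}
Since $\CADD_k^Q\le\WADD_k^Q$, we always have $D_P^\G\le D_L^\G$.

\begin{corollary}\label{cor:pollak}
If $\G$ has a monotone LFL $\bar G$, then $\CADD^\G(\tau^*)\le\CADD^{\bar G}(\tau)$ for every test $\tau$. Hence $D_P^\G(\gamma)=D_P^{\bar G}(\gamma)$ for every $\gamma$.
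\end{corollary}
\begin{proof}
Sum \eqref{eq:dominate} over $n\ge k-1$ and divide by $\Prob_\infty(\tau^*\ge k)=\Prob_\infty(\tau\ge k)$.
\end{proof}

This argument does not extend to Lorden's criterion. Rearrangement moves alarms from one history to another, while Lorden's criterion constrains each history separately. We therefore compare the two criteria directly. \emph{No LFL is assumed in Lemma~\ref{lem:cover} or Theorem~\ref{thm:convert}.}

Suppose that each interval $I=[k,n]$ of positive integers has a score $p_I=p_{k,n}\in[0,1]$, which is a measurable function of $X_k,\dots,X_n$. Let $N_\theta(m)$ be the largest number of disjoint intervals in $[1,m]$ whose scores exceed $\theta$.

\begin{lemma}\label{lem:cover}
Let $\xi_1,\xi_2,\dots$ be nonnegative random variables, possibly on an enlarged probability space, such that
\begin{equation}\label{eq:xi}
\Expect_\infty\Big[\sum_{t=k}^n\xi_t\,\Big|\,X_k,\dots,X_m\Big]\ge p_{k,n},\qquad 1\le k\le n\le m.
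\end{equation}
Then $\theta\,\Expect_\infty[N_\theta(m)]\le\sum_{t=1}^m\Expect_\infty[\xi_t]$ for every $\theta>0$.
\end{lemma}
\begin{proof}
We select intervals backward in time. Among the intervals in $[1,m]$ with score above $\theta$, select one with the largest left endpoint $k$, breaking ties by length. Repeat inside $[1,k-1]$ until no such interval remains. By induction, the $j$th selected interval starts no earlier than the $j$th interval from the right in any disjoint family with scores above $\theta$. So exactly $N_\theta(m)$ intervals are selected.

Let $E_I$ be the event that $I=[k,n]$ is selected. It depends only on the scores of intervals inside $[k,m]$, and hence only on $X_k,\dots,X_m$. By \eqref{eq:xi},
\[
\theta\,\Expect_\infty[N_\theta(m)]\le\sum_I\Expect_\infty[\one_{E_I}\,p_I]
\le\Expect_\infty\Big[\sum_I\one_{E_I}\sum_{t\in I}\xi_t\Big]\le\sum_{t=1}^m\Expect_\infty[\xi_t].
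\]
The last step holds because the selected intervals are disjoint.
\end{proof}

For a test $\tau$, let $q_t=\Prob_\infty(\tau=t\mid\tau\ge t)$ be its false alarm hazard, with $q_t=1$ if $\Prob_\infty(\tau\ge t)=0$. Note that $\sum_{t\le m}q_t\le-\log\Prob_\infty(\tau>m)$. When $\Expect_\infty[\tau]<\infty$, we also use the stationary average delay \citep{shiryaev1963,pt2009}:
\begin{equation}\label{eq:stadd}
\STADD^Q(\tau)=\frac{\sum_{j\ge1}\Expect_j^Q[(\tau-j+1)^+]}{\Expect_\infty[\tau]}\le\sup_j\CADD_j^Q(\tau).
\end{equation}
The inequality holds because the ratio is an average of the $\CADD_j^Q(\tau)$ with weights proportional to $\Prob_\infty(\tau\ge j)$. We now state the main result.

\begin{theorem}\label{thm:convert}
Let $\tau$ be any test and let $\lambda>1$. Then the following are true, in each case with a test $\tau'$ that depends only on $\tau$, $f$ and $\lambda$.
\begin{enumerate}
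\item There is a test $\tau'$ such that, for every $m$, every $k$ and every law $Q$,
\begin{equation}\label{eq:part1}
\Prob_\infty(\tau'\le m)\le\kappa(\lambda)\sum_{t=1}^mq_t,\qquad
\WADD_k^Q(\tau')\le\lambda\,\CADD_k^Q(\tau).
\end{equation}
\item If $\lambda=1+\delta\le2$ and $\Expect_\infty[\tau]<\infty$, there is a test $\tau'$ such that, for every $k$ and every law $Q$,
\begin{equation}\label{eq:part2}
\Expect_\infty[\tau']\ge\frac{\Expect_\infty[\tau]}{2+\log(1/\delta)},\qquad
\WADD_k^Q(\tau')\le\lambda\,\STADD^Q(\tau).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use the same construction. Given scores $p_{k,n}$, let $\tau'$ have the survival functions $S_0'=1$ and
\begin{equation}\label{eq:rule}
S_n'=\min\Big\{S_{n-1}',\ \lambda\min_{1\le k\le n}S_{k-1}'\,(1-p_{k,n})\Big\}.
\end{equation}
Then $S_n'\le\lambda(1-p_{k,n})S_{k-1}'$ for all data, and $p_{k,n}$ does not depend on the data before $k$. On the event $\{\tau'\ge k\}$, it follows that
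\begin{equation}\label{eq:delay}
\Expect_k^Q\big[(\tau'-k+1)^+\mid\F_{k-1}\big]
=1+\sum_{n\ge k}\Expect_k^Q\Big[\frac{S_n'}{S_{k-1}'}\,\Big|\,\F_{k-1}\Big]
\le\lambda\Big(1+\sum_{n\ge k}\Expect_k^Q[1-p_{k,n}]\Big).
\end{equation}
Off this event, the delay is zero. Next, put $\varepsilon=1-1/\lambda$. Induction in \eqref{eq:rule} gives
\begin{equation}\label{eq:product}
S_m'=\min_{\mathcal I}\prod_{I\in\mathcal I}\lambda(1-p_I),
\end{equation}
where $\mathcal I$ ranges over the families of disjoint intervals in $[1,m]$, including the empty family. Only intervals with $p_I>\varepsilon$ need to be considered, since the others have factors of at least $1$.

\medskip
\noindent\emph{Proof of part 1.} Let $S_n$ be the survival functions of $\tau$, and let $\bar F_k=\Prob_\infty(\tau\ge k)$. If $\bar F_k>0$, define
\[
p_{k,n}(x_k,\dots,x_n)=1-\frac{\Expect_\infty[S_n(X_1,\dots,X_{k-1},x_k,\dots,x_n)]}{\bar F_k},\qquad
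\xi_k=\frac{S_{k-1}-S_k}{\bar F_k}.
\]
If $\bar F_k=0$, put $p_{k,n}=\xi_k=1$. In both cases $p_{k,n}\in[0,1]$ and $\Expect_\infty[\xi_k]=q_k$.

For $\bar F_k>0$, we have $\Expect_k^Q[1-p_{k,n}]=\Prob_k^Q(\tau>n\mid\tau\ge k)$. So the right side of \eqref{eq:delay} equals $\lambda\,\CADD_k^Q(\tau)$. For $\bar F_k=0$, we have $S_{k-1}'\le\lambda S_{k-1}=0$ almost surely, and the delay is zero. This proves the delay bound.

Condition \eqref{eq:xi} is trivial if $\bar F_k=0$. Otherwise, since $\bar F_t$ is nonincreasing,
\[
\sum_{t=k}^n\xi_t\ge\frac{S_{k-1}-S_n}{\bar F_k}\qquad\Prob_\infty\text{-almost surely}.
\]
By independence, the conditional expectation of the right side given $X_k,\dots,X_m$ is $p_{k,n}$. So \eqref{eq:xi} holds. For a minimizing family in \eqref{eq:product} with all scores above $\varepsilon$,
\[
1-S_m'\le\sum_{I\in\mathcal I}\big(1-\lambda(1-p_I)\big)=\lambda\sum_{I\in\mathcal I}(p_I-\varepsilon)\le\lambda\int_\varepsilon^1N_\theta(m)\,d\theta .
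\]
Taking expectations and applying Lemma~\ref{lem:cover} gives
\[
\Prob_\infty(\tau'\le m)\le\lambda\int_\varepsilon^1\frac{d\theta}{\theta}\ \sum_{t=1}^mq_t=\kappa(\lambda)\sum_{t=1}^mq_t.
\]

\medskip
\noindent\emph{Proof of part 2.} Let $\gamma=\Expect_\infty[\tau]=\sum_{a\ge0}\Expect_\infty[S_a]$. For a string $x$ of length $j\ge1$, define
\[
p(x)=1-\frac1\gamma\sum_{a\ge0}\Expect_\infty[S_{a+j}(X_1,\dots,X_a,x)]\in[0,1],
\]
and use the scores $p_{k,n}=p(X_k,\dots,X_n)$. The expression in parentheses in \eqref{eq:delay} becomes
\[
\frac1\gamma\sum_{a\ge0}\sum_{j\ge0}\Prob_{a+1}^Q(\tau>a+j)=\STADD^Q(\tau).
\]
This proves the delay bound.

To apply Lemma~\ref{lem:cover}, extend the data under $\Prob_\infty$ to an i.i.d.\ sequence indexed by all the integers. Let
\[
\xi_t=\frac1\gamma\sum_{s=-\infty}^{t}\big[S_{t-s}(X_s,\dots,X_{t-1})-S_{t-s+1}(X_s,\dots,X_t)\big].
\]
The terms are nonnegative, and $\Expect_\infty[\xi_t]=\Prob_\infty(\tau<\infty)/\gamma=1/\gamma$. Keeping only the terms with $s\le k$ and summing over $t$ gives
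\[
\sum_{t=k}^n\xi_t\ge\frac1\gamma\sum_{s\le k}\big[S_{k-s}(X_s,\dots,X_{k-1})-S_{n-s+1}(X_s,\dots,X_n)\big].
\]
The conditional expectation of the right side given $X_k,\dots,X_m$ is $p_{k,n}$. Hence
\begin{equation}\label{eq:Nbound}
\Expect_\infty[N_\theta(m)]\le\frac{m}{\theta\gamma}.
\end{equation}

It remains to turn \eqref{eq:Nbound} into a bound on the mean. Note that $\varepsilon\le1/2$, and define
\[
Z(m)=\int_\varepsilon^{1/2}\frac{N_\theta(m)}{1-\theta}\,d\theta+N_{1/2}(m).
\]
By \eqref{eq:Nbound}, $\Expect_\infty[Z(m)]\le cm/\gamma$, where
\[
c=\int_\varepsilon^{1/2}\frac{d\theta}{\theta(1-\theta)}+2=\log\frac{1-\varepsilon}{\varepsilon}+2=\log\frac1\delta+2.
\]
Let $\sigma$ be the first $n$ at which $p_{k,n}>1/2$ for some $k\le n$, and let $\rho=\min(\tau',\sigma)$. We show that $\Expect_\infty[\rho]\ge\gamma/c$. We may assume that $\Expect_\infty[\rho]<\infty$.

For $t<\sigma$, the quantity $H_t=-\log S_t'$ is finite. Since $-\log(\lambda(1-p))=\int_\varepsilon^pd\theta/(1-\theta)$, equation \eqref{eq:product} gives
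\[
H_t\le\int_\varepsilon^{1/2}\frac{N_\theta(t)}{1-\theta}\,d\theta,\qquad t<\sigma.
\]
On reaching a time $t<\sigma$, the test $\tau'$ stops with probability $1-e^{-(H_t-H_{t-1})}\le H_t-H_{t-1}$. Summing over $t$,
\[
\Prob_\infty(\tau'<\sigma)\le\Expect_\infty\big[H_{\min(\tau',\sigma-1)}\big].
\]
On the event $\{\sigma\le\tau'\}$, we have $N_{1/2}(\rho)\ge1$. Adding the two cases gives $\Expect_\infty[Z(\rho)]\ge1$.

Now restart $\rho$ on the subsequent data each time it stops. Because the scores are shift invariant, this produces i.i.d.\ cycles. Give each cycle the value of $Z$ computed from its own data. Intervals in different cycles are disjoint, so the values of the cycles completed by time $m$ add up to at most $Z(m)$. The strong law of large numbers and Fatou's lemma then give
\[
\frac{1}{\Expect_\infty[\rho]}\le\frac{\Expect_\infty[Z(\rho)]}{\Expect_\infty[\rho]}\le\liminf_{m\to\infty}\frac{\Expect_\infty[Z(m)]}{m}\le\frac c\gamma .
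\]
Since $\tau'\ge\rho$, this proves \eqref{eq:part2}.
\end{proof}

\begin{remark}
In part 1, the score $p_{k,n}$ is the probability that $\tau$ would have stopped during $[k,n]$ on the actual recent data, had the earlier data been drawn afresh from the histories that raise no alarm. The test \eqref{eq:rule} thus replaces the actual past by an average one. We make no claim that the scores can be computed efficiently.
\end{remark}

Combining the two theorems gives a robust result for Lorden's criterion. It also covers a non-stationary and unknown pre-change law, as in \cite{hou2024}.

\begin{corollary}\label{cor:lorden}
Suppose that $\G$ has a monotone LFL $\bar G$. For every test $\tau$ and every $\lambda>1$, there is a monotone test $\tau'$ such that
\[
\WADD^\G(\tau')\le\lambda\,\CADD^{\bar G}(\tau)\le\lambda\,\WADD^{\bar G}(\tau),\qquad
\Prob_\infty(\tau'\le m)\le\kappa(\lambda)\sum_{t=1}^mq_t\quad\text{for all }m.
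\]
With the right sides still computed under $f$, both bounds on $\tau'$ remain valid for independent pre-change observations under which each $U_n$ is stochastically smaller than under $f$.
\end{corollary}
\begin{proof}
Apply part 1 of Theorem~\ref{thm:convert} to $\tau^*$, which has the same hazards as $\tau$, and use Corollary~\ref{cor:pollak}. The scores of $\tau^*$ are nondecreasing in the $U_n$, so $\tau'$ is monotone by \eqref{eq:product}. Hence stochastically smaller pre-change data can only postpone a false alarm. The bound \eqref{eq:delay} holds for every value of the past, whatever its law.
\end{proof}

\section{Limits of Exact Robust Optimality in Non-Stationary Processes}\label{sec:limits}
We call $\G$ \emph{time-homogeneous} if the set $\G_k$ does not depend on $k$. This covers families indexed by the time $n-\nu$ since the change. It also covers the model of \cite{hou2023} when $g_n$ varies arbitrarily within one fixed family.

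We first show that the constant $\kappa(\lambda)$ cannot be improved, even by a test designed for one particular class.

\begin{theorem}\label{thm:sharp}
Let $\lambda>1$ and $0<c<\kappa(\lambda)$. There are a pre-change law, a finite time-homogeneous class $\G$ with independent observations, a test $\tau$ and an integer $w$ with the following property. Every test $\tau'$ with $\WADD^\G(\tau')\le\lambda\,\CADD^\G(\tau)$ satisfies
\[
\Prob_\infty(\tau'\le w)>c\sum_{t=1}^wq_t\qquad\text{and}\qquad\Expect_\infty[\tau']<\frac{\Expect_\infty[\tau]}{c}.
\]
\end{theorem}

\begin{proof}
Each observation consists of three independent bits $(B_n,M_n,Y_n)$. Before the change, they equal $1$ with probabilities $r$, $s$ and $s^2$. The parameters $r\in(0,1)$ and the integers $J$, $T$, $w$ are fixed first, and then $s\to0$.

For $i=1,\dots,J-1$, let $u_i=1-r^i$ and $t_i=J+\lceil T/u_i\rceil$. Under $Q^{(i)}$, the first $J-i$ observations have $B=1$, the last of these has $M=1$, and the $t_i$th observation has $Y=1$. All other bits keep their pre-change laws. The class $\G$ consists of these $J-1$ laws.

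\emph{The test $\tau$.} It simulates $B_{2-J},\dots,B_0$ from the pre-change law. It stops at time $n$ if $Y_n=1$, or if $M_n=1$ and $B_{n-J+1}=\dots=B_n=1$. The bits $B_{n-J+1},\dots,B_{n-1}$ are independent of the event $\{\tau\ge n-J+1\}$. Given that event, an alarm before $n$ has probability at most $J(s+s^2)$. So, given $\{\tau\ge n\}$, these bits are within $O(s)$ of their unconditional law in total variation, uniformly in $n$. Therefore
\begin{equation}\label{eq:tauFA}
q_n=sr^J(1+O(s))\quad\text{uniformly in }n,\qquad\Expect_\infty[\tau]=\frac{1+O(s)}{sr^J}.
\end{equation}
Under $Q^{(i)}$, the test stops within $J-i$ observations if the $i$ bits $B$ just before the change equal $1$. It always stops within $t_i$ observations. So, for small $s$,
\[
\CADD^\G(\tau)\le\max_i\big\{J+(u_i+O(s))\lceil T/u_i\rceil\big\}\le T+J+2.
\]

\emph{The lower bound.} Let $\WADD^\G(\tau')\le\lambda(T+J+2)$. By Markov's inequality, for every $k$ and almost every past,
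\begin{equation}\label{eq:markov}
\Prob_k^{Q^{(i)}}(\tau'<k+t_i-1\mid\F_{k-1})\ge v_i:=\Big(1-\lambda u_i\big(1+\tfrac{J+2}{T}\big)\Big)^+ .
\end{equation}
Fix $a\ge0$ with $\Prob_\infty(\tau'>a)>0$, and condition on $\{\tau'>a\}$. Let $t^*=\max_it_i$. For $a+J\le n\le a+w-t^*$, let $E_{n,i}$ be the event that $M_n=1$, that the $J-i$ bits $B$ ending at time $n$ equal $1$, and, if $i\ge2$, that the bit $B$ before them equals $0$.

The first $t_i-1$ observations under $Q^{(i)}$ have the pre-change law conditioned on the prescribed bits. So \eqref{eq:markov}, with $k=n-J+i+1$, gives
\[
\Prob_\infty(\tau'\le a+w\mid E_{n,i},\ \tau'>a)\ge v_i.
\]
For fixed $n$, the events $E_{n,i}$ are disjoint. Their probabilities are $sr^{J-1}$ for $i=1$ and $s(1-r)r^{J-i}$ for $i\ge2$. Events at two different times require two bits $M$ to equal $1$. By Bonferroni's inequality,
\begin{equation}\label{eq:window}
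\Prob_\infty(\tau'\le a+w\mid\tau'>a)\ge(w-J-t^*)\,sr^J\,\Psi-w^2s^2,\qquad
\Psi=\frac{v_1}{r}+\sum_{i=2}^{J-1}(1-r)r^{-i}v_i.
\end{equation}
Let $T\to\infty$, and then let $r\to1$ with $r^J\to0$. With $x=i\log(1/r)$, the sum is a Riemann sum, and
\[
\Psi\to1+\int_0^{\log\frac{\lambda}{\lambda-1}}\big(\lambda-(\lambda-1)e^x\big)\,dx=\kappa(\lambda).
\]
Fix $c'\in(c,\kappa(\lambda))$, and choose $r$, $J$ and $T$ so that $\Psi>c'$. For $w$ large and then $s$ small, the right side of \eqref{eq:window} is at least $c'wsr^J$. This holds for every $a$, so $\Expect_\infty[\tau']\le1/(c'sr^J)$. Comparing with \eqref{eq:tauFA} proves both claims.
\end{proof}

We next show that Corollaries~\ref{cor:bayes} and~\ref{cor:pollak} have no exact counterpart for Lorden's criterion. The statement fails even if a fixed multiple of the false alarm rate is allowed.

\begin{theorem}\label{thm:failure}
Let $L\ge100$ be an integer and let $\delta=8^{-L}$. There are a class $\G$ of the form \eqref{eq:general}, periodic in the change point, with a monotone LFL $\bar G$, and a test $\tau$ with the following property. Every test $\tau'$ with $\WADD^\G(\tau')\le(1+\delta)\WADD^{\bar G}(\tau)$ satisfies
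\[
\Expect_\infty[\tau']\le\frac{\Expect_\infty[\tau]}{\sqrt L/e-2}<\infty.
\]
\end{theorem}

\begin{proof}
Let $f$ be uniform on $[0,1]$ and let $U_n=X_n$. A \emph{bit of rate $a$} is the indicator of $\{X_n>1-a\}$. To give it a probability $b\ge a$ means to use the density that equals $b/a$ on that set and $(1-b)/(1-a)$ elsewhere. To \emph{force} the bit means to take $b=1$. These densities are nondecreasing, and they increase stochastically with $b$. Let $r=1-L^{-1/2}$. We will let $s\to0$, and constants in $O(\cdot)$ depend only on $L$.

\emph{The model.} Time is divided into identical periods of length $m$, and we number the slots within a period. They come in the following order.
\begin{itemize}
\item For $i=1,\dots,L$ in turn: if $i\ge2$, one \emph{label slot} $(i,y)$ for each $y=(y_i,\dots,y_L)\in\{A,B\}^{L-i+1}$; then a slot with a \emph{selector} bit $z_i$ of rate $r$.
\item Slots with $2L$ bits $A_1,B_1,\dots,A_L,B_L$ of rate $s$. We write $\omega$ for their pattern and $|\omega|$ for its number of ones. The last of these slots has number $N$, which depends only on $L$.
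\item Slots $N+1,\dots,m$, each with a \emph{warning} bit of rate $s^{L+1}/m$.
\end{itemize}
For a change at the label slot $k=(i,y)$, the LFL acts on the current period as follows. For $t<i$, it gives $A_t$ and $B_t$ probability $1/2$ each. For $t\ge i$, it forces $A_t$ and $z_t$ if $y_t=A$, and it forces $B_t$ if $y_t=B$. It also forces the warning bit in a slot $t_k$ chosen below. For a change at any other slot $k$, it forces only the warning bit in slot $\max(k,N+1)$. All remaining observations have density $f$.

In the class $\G$, a change at $(i,y)$ may in addition force any of the selectors $z_i,\dots,z_L$. Both conditions of Definition~\ref{def:lfl} hold.

\emph{The test $\tau$.} It stops at slot $N$ if $|\omega|>L$, or if $(A_t,B_t)=(z_t,1-z_t)$ for all $t$. It also stops at any warning bit equal to $1$. Its false alarm probability in each period is the same positive number, at most $s^L(1+O(s))$. Hence
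\begin{equation}\label{eq:t2}
(1-O(s))\,m\,s^{-L}\le\Expect_\infty[\tau]<\infty.
\end{equation}
For $k=(i,y)$, let $u_k$ be the conditional probability under the LFL, given the past, that the stopping condition at slot $N$ fails. This number does not depend on the past, because every pattern of the first $i-1$ pairs has probability $4^{-(i-1)}$. Let $b(y)$ be the number of letters $B$ in $y$. Let $c_i$ be the probability that a binomial variable with parameters $2(i-1)$ and $1/2$ exceeds $i-1$. Then
\begin{equation}\label{eq:uk}
1-u_k=c_i+4^{-(i-1)}(1-r)^{b(y)}+O(s),
\end{equation}
and $u_k$ stays bounded away from zero. Put $T=\lceil1/s\rceil$, $t_k=N+\lceil T/u_k\rceil$ and $m=\max_kt_k$. Then $\WADD^{\bar G}(\tau)\le N+T+1$.

\emph{The lower bound.} Let $\WADD^\G(\tau')\le(1+\delta)(N+T+1)$. Condition on the survival of $\tau'$ to the start of a given period. Under $\Prob_\infty$, let $\beta$ be the probability that $\tau'$ stops during this period, and let $\phi(z,\omega)$ be the same probability given the selectors $z$ and the pattern $\omega$. We claim that, for small $s$,
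\begin{equation}\label{eq:beta}
\beta\ge(\sqrt L/e-3/2)\,s^L.
\end{equation}
We may assume that $\beta\le\sqrt L\,s^L$. Then $\phi(z,\omega)=O(s)$ whenever $|\omega|<L$.

Fix $k=(i,y)$ and a vector $z$ with $z_i=\dots=z_L=1$. Take the law $Q\in\G_k$ that forces all these selectors, and condition on $z_1,\dots,z_{i-1}$, which precede the change. By Markov's inequality, $\tau'$ stops before slot $t_k$ with probability at least $1-u_k-\delta-O(s)$. The likelihood ratio of the observations before slot $t_k$ is a function of $(z,\omega)$. Hence
\begin{equation}\label{eq:need}
\sum_\omega Q(\omega)\,\phi(z,\omega)\ge1-u_k-\delta-O(s).
\end{equation}
Let $\Omega_y$ be the set of patterns with $|\omega|=L$ in which, for every $t\ge i$, the only one in the $t$th pair is the bit named by $y_t$. In \eqref{eq:need}, the patterns with $|\omega|>L$ contribute at most $c_i+O(s)$. Each pattern in $\Omega_y$ has probability at most $4^{-(i-1)}$. All other patterns contribute $O(s)$. Using \eqref{eq:uk}, we get
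\[
\sum_{\omega\in\Omega_y}\phi(z,\omega)\ge(1-r)^{b(y)}-4^L\delta-O(s).
\]
For fixed $i$, the sets $\Omega_y$ are disjoint. With $j=L-i+1$, summing over the $2^j$ values of $y$ gives
\[
\sum_{|\omega|=L}\phi(z,\omega)\ge(2-r)^j-1-O(s).
\]
Under $\Prob_\infty$, each pattern with $|\omega|=L$ has probability $s^L(1-s)^L$. The events $\{z_{i-1}=0,\ z_i=\dots=z_L=1\}$, for $i=2,\dots,L$, are disjoint and have probabilities $(1-r)r^j$. Since $r(2-r)=1-1/L$ and $(1-1/L)^{L-1}\ge1/e$,
\[
\frac{\beta}{s^L}\ge\frac1{\sqrt L}\sum_{j=1}^{L-1}\Big(1-\frac1L\Big)^j-1-O(s)\ge\frac{L-1}{e\sqrt L}-1-O(s).
\]
This proves \eqref{eq:beta}. It holds in every period, so $\Expect_\infty[\tau']\le ms^{-L}/(\sqrt L/e-3/2)$. Comparing with \eqref{eq:t2} completes the proof.
\end{proof}

\begin{remark}
The test $\tau$ above is not monotone: a high selector switches off alarms that a low selector would have raised. The example uses dependence on the change point, so it is consistent with the theorems of \cite{hou2023}. For a delay factor $1+\delta$, it shows that robustness can multiply false alarms by order $\sqrt{\log(1/\delta)}$. Corollary~\ref{cor:lorden} gives an upper bound of order $\log(1/\delta)$. We have not closed this gap.
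\end{remark}

\section{General Conditions for Robust Asymptotic Optimality}\label{sec:asymptotic}
For time-homogeneous classes, Theorem~\ref{thm:convert} compares the two values in \eqref{eq:minimax} directly. Recall that a positive function $D$ is slowly varying if $D(c\gamma)/D(\gamma)\to1$ as $\gamma\to\infty$, for every $c>0$. Powers of $\log\gamma$ and of $\log\log\gamma$ are examples.

\begin{theorem}\label{thm:asymptotic}
Let $\G$ be any time-homogeneous class. For all $\gamma>0$ and $0<\delta\le1$,
\begin{equation}\label{eq:sandwich}
D_P^\G(\gamma)\le D_L^\G(\gamma)\le(1+\delta)\,D_P^\G\big((2+\log(1/\delta))\gamma\big).
\end{equation}
In general, $2+\log(1/\delta)$ cannot be replaced by a number smaller than $\kappa(1+\delta)$, which exceeds $\log(1/\delta)$. Moreover, the following are true as $\gamma\to\infty$:
\begin{enumerate}
\item If $D_P^\G$ or $D_L^\G$ is slowly varying, then their ratio tends to $1$.
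\item If one of them equals $a\log\gamma+b\log\log\gamma+o(\log\log\gamma)$ for constants $a$ and $b$, then so does the other.
\item If $\G$ has a monotone LFL $\bar G$, then both statements extend to the three functions $D_P^{\bar G}=D_P^\G$, $D_L^{\bar G}$ and $D_L^\G$: the hypothesis on any one gives the conclusion for all three.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c=2+\log(1/\delta)$ and let $\Expect_\infty[\tau]\ge c\gamma$. If this mean is infinite, replace $\tau$ by $\min(\tau,n)$ for a large $n$. This keeps the constraint and does not increase $\CADD^\G$. Every $Q\in\G_k$ belongs to every $\G_j$. So \eqref{eq:stadd} and \eqref{eq:part2} give a test with $\Expect_\infty[\tau']\ge\gamma$ and $\WADD^\G(\tau')\le(1+\delta)\CADD^\G(\tau)$. This proves \eqref{eq:sandwich}. The claim about $\kappa(1+\delta)$ follows from Theorem~\ref{thm:sharp} with $\lambda$ slightly larger than $1+\delta$, because $\kappa$ is continuous.

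Now let $D$ be any function with $D_P^\G\le D\le D_L^\G$. By Corollary~\ref{cor:pollak}, this includes $D_L^{\bar G}$ when there is a monotone LFL. From \eqref{eq:sandwich},
\[
\frac{D(\gamma/c)}{1+\delta}\le D_P^\G(\gamma)\le D_L^\G(\gamma)\le(1+\delta)\,D(c\gamma).
\]
If $D$ is slowly varying, let $\gamma\to\infty$ and then $\delta\to0$. If $D$ has the expansion in statement 2, take $\delta=1/\log\gamma$. Then $\log c=o(\log\log\gamma)$ and $\delta D(c\gamma)=O(1)$, so both outer terms have the same expansion as $D$.
\end{proof}

Terms of order $\log\log\gamma$ are the usual cost of not knowing a post-change parameter. Statement 2 shows that, for a time-homogeneous class, their coefficient cannot depend on which of the two criteria is used.

\section{Examples of Least Favorable Laws}\label{sec:examples}
In each example below, $U_n=X_n$ and the class is time-homogeneous with a monotone LFL. So Corollaries~\ref{cor:bayes}, \ref{cor:pollak} and~\ref{cor:lorden} and Theorem~\ref{thm:asymptotic} all apply.

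\begin{example}[Gaussian LFL]
Let $f=\mathcal N(0,1)$ and $g_{n,k}=\mathcal N(\mu_{n,k},1)$. Suppose that $\mu_{n,k}\ge\bar\mu_{n-k}$ for a known sequence $\bar\mu_j\ge0$, which may grow, fade or oscillate. The likelihood ratio
\[
\ell_{k,n}=\exp\Big(\sum_{t=k}^n\big(\bar\mu_{t-k}X_t-\bar\mu_{t-k}^2/2\big)\Big)
\]
is nondecreasing in each observation, and Gaussian laws of equal variance increase stochastically with the mean. So the means $\bar\mu_{n-k}$ give a monotone LFL.
\end{example}

\begin{example}[Poisson LFL]
Let $f=\mathrm{Pois}(\mu)$ and $g_{n,k}=\mathrm{Pois}(\mu_{n,k})$, with $\mu_{n,k}\ge\bar\mu_{n-k}\ge\mu>0$. Each factor $(\bar\mu_j/\mu)^xe^{\mu-\bar\mu_j}$ is nondecreasing in $x$, and Poisson laws increase stochastically with the mean. So the lower envelope of the epidemic curves gives a monotone LFL.
\end{example}

\begin{example}[Random signals]
Let $f=\mathcal N(0,1)$. After the change, a random signal $(\zeta_0,\zeta_1,\dots)$, independent of the noise, is added to the data. Let $\bar\zeta$ be a nonnegative process with a known law, such as a Markov chain. Take the class of all signals that can be coupled with $\bar\zeta$ so that $\zeta_j\ge\bar\zeta_j$ for every $j$. The likelihood ratio for $\bar\zeta$ is an average of the Gaussian ones above, which gives Definition~\ref{def:lfl}(a). The coupling gives (b). Here the LFL can be both dependent and non-stationary.
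\end{example}

\section{Conclusion}
We have compared Lorden's and Pollak's criteria for a change from a known i.i.d.\ process to an arbitrary process independent of it. Protection against the worst history, at a delay factor $\lambda$, costs a factor of at most $\lambda\log\frac{\lambda}{\lambda-1}$ in false alarms in the sense of \eqref{eq:part1}, and this constant is optimal. A monotone least favorable law is exact for the Bayesian and Pollak problems, whichever test is optimal for it. For Lorden's problem it is valid up to the same trade-off, and some loss is unavoidable in general. Two questions remain open: the exact order of that loss, and whether it can occur for a least favorable signal that only grows after the change.

\end{document}
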